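# The Minimax Learning Curve of Robust Large Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

For bounded data that are linearly separable with a margin, Zhang showed that a regularized SVM has exponentially small error. He attributed the rate to the robustness of the distribution, meaning the speed at which the regularized solution approaches the optimal hyperplane. We determine what robustness is worth to an arbitrary learner, for data in the unit ball of a Hilbert space. For every prescribed speed of convergence of the squared norm of the regularized solution, we find the minimax error up to universal constants as long as it exceeds a constant multiple of $1/n$. We also find its exact asymptotic exponent. The learning curve has a phase that was missed by both the margin analysis and the exponential analysis. If the optimal hyperplane has squared norm at most $k$, with $k$ large, and is reached at regularization parameter $\lambda\le 1/k$, then the minimax error is of order $k/n$, then of order $k/(\lambda n^2)$, and becomes exponentially small only at $n\asymp k/\lambda$. The upper bounds need no tuning: the hard margin SVM attains the exponent, and the same method run on a random prefix of the sample attains the polynomial phases.

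## 1 Introduction

We study the prediction of a label $y\in\{-1,1\}$ from an input $x$ in the unit ball of an infinite-dimensional separable Hilbert space. Write $z=xy$. The error of a weight vector $w$ under the data distribution $D$ is $\mathrm{err}(w)=P_D(w^Tz\le0)$. From independent examples $z^1,\dots,z^n$, the optimal hyperplane method, or hard margin SVM [18], computes

$$w_n=\arg\min_w\|w\|^2\quad\text{s.t.}\quad w^Tz^i\ge1\quad\text{for } i=1,\dots,n. \tag{1}$$

Throughout, $D$ is separable with a margin. Thus there is a vector $w_*$ of least norm with $w_*^Tz\ge1$ almost surely, and we assume $\|w_*\|^2\le k$. The regularized population solution is

$$w_*(\lambda)=\arg\min_w\ E_D(1-w^Tz)_++\frac\lambda2\|w\|^2. \tag{2}$$

Zhang [19] proved that $w_*(\lambda)\to w_*$ as $\lambda\to0$, and that the sample version of (2) has exponentially small error for small fixed $\lambda$. He argued that the speed of this convergence, which he called robustness, governs the learning curve together with the margin. His analysis does not cover (1), needs a well chosen $\lambda$, and has no matching lower bound. It therefore leaves open how fast a robust problem can actually be learned.

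We measure robustness by

$$\Delta(\lambda)=\|w_*\|^2-\|w_*(\lambda)\|^2 .$$

Let $k\ge2$, and let $\varphi:(0,1/k]\to[0,\infty]$ be any nondecreasing function. Denote by $\mathcal D(k,\varphi)$ the class of distributions with $\|w_*\|^2\le k$ and $\Delta(\lambda)\le\varphi(\lambda)$ for all $\lambda\le1/k$. This is the relevant range of $\lambda$, because $\|w_*(\lambda)\|^2\le1/\lambda$ always holds. Let $R_n$ be the minimax expected error over the class with $n$ examples. The minimum is over all learners, which may be randomized, may know $k$ and $\varphi$, and may output nonlinear classifiers.

Two quantities describe $R_n$:

$$\Psi(n)=\inf_{\lambda\le1/k}\Big[\varphi(\lambda)+\frac{k}{n\lambda}\Big],\qquad \rho=\sup_{\lambda\le 1/k}\ \lambda\sqrt{(1-\varphi(\lambda))_+}\,. \tag{3}$$

Our main result, Theorem 4.2, states that

$$R_n\asymp\frac{\min\{n,k,\Psi(n)\}}{n}$$

whenever the numerator exceeds a universal constant, and that

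$$\lim_{n\to\infty}R_n^{1/n}=1-\rho .$$

For example, take the problems with $w_*(\lambda)=w_*$ for a given $\lambda\le1/k$. When $n$ and $k$ exceed a universal constant, their learning curve is as follows, with universal $c,C>0$.

| Sample size | Order of the minimax error |
|---|---|
| $n\le k$ | $1$ |
| $k\le n\le1/\lambda$ | $k/n$ |
| $1/\lambda\le n\le ck/\lambda$ | $k/(\lambda n^2)$ |
| $n\ge Ck/\lambda$ | $e^{-\Theta(n\lambda)}/n$ |

Near $n=k/\lambda$, a constant factor in the sample size takes the error from order $1/n$ to $e^{-\Theta(k)}/n$. The hardest part of the proof is to show that no learner can reach this drop earlier.

Section 2 reviews earlier work. Section 3 analyzes the optimal hyperplane. Section 4 constructs the distributions that give the lower bounds and derives the main theorem.

## 2 Some known results on learning curves

When only the margin is known, the optimal expected error is of order $\min\{1,k/n\}$. The method (1) attains it by the leave-one-out argument in [18]. Hanneke and Kontorovich [8, 9] established the corresponding sharp bounds in probability. Analyses based on the approximation error of (2), such as those in [17], give rates up to $1/n$. Our interest is in what happens below these rates.

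A second line of work fixes the distribution and lets $n$ grow. Schuurmans [15] and Bousquet et al. [2] characterized concept classes that admit exponential learning curves, and [3] separates a $1/n$ term from an exponential term. These results leave the exponential constants as unspecified functions of the distribution. Exponential rates under low noise or separation conditions appear in [1, 4, 10, 13], for suitably chosen regularization or smoothing parameters.

The closest result is that of Zhang [19]. If $w_*(\lambda)^Tz\ge\gamma>0$ almost surely, the sample version of (2) has expected error at most

$$2\exp\Big(-\frac{n\lambda^2\gamma^2}{8(4+\lambda\gamma)}\Big).$$

This bound is informative only when $n$ is at least of order $(\lambda\gamma)^{-2}$. A term of order $1/(\lambda n)^2$ also occurs in the PAC-Bayes bound of Rivasplata et al. [14], alongside a term of order $(\log n)/n$. We know of no earlier minimax lower bound that exhibits a $1/n^2$ phase for robust problems.

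Our proofs use several familiar ideas. The growth of the norm in (1) is the potential used by Li and Long [12]. Selecting a random iterate is a standard conversion of a mistake bound [7]. The lower bound combines Shamir's secret sharing [16] with code concatenation [6]. Hiding a global property from a small sample is also the aim of lower bounds for testing halfspaces and estimating learnability [5, 11]. Here the hidden property must determine the labels of unseen points while the distribution remains robust.

## 3 Convergence of the optimal hyperplane

### 3.1 Properties of the two solutions

The first order condition for (2) provides a measurable function $a(z)\in[0,1]$ such that

$$\lambda w_*(\lambda)=E_D\,a(z)z, \tag{4}$$

with $a=1$ where $w_*(\lambda)^Tz<1$ and $a=0$ where $w_*(\lambda)^Tz>1$. Let $L=E_D(1-w_*(\lambda)^Tz)_+$. Taking the inner product of (4) with $w_*(\lambda)$ gives $E_Da=\lambda\|w_*(\lambda)\|^2+L$. Comparison with $w_*$ in (2) gives $\lambda\|w_*(\lambda)\|^2+2L\le\lambda\|w_*\|^2$. Hence

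$$\lambda\|w_*(\lambda)\|^2\le E_Da\le\lambda k. \tag{5}$$

Also $w_*^Tw_*(\lambda)\ge E_Da/\lambda\ge\|w_*(\lambda)\|^2$, so

$$\|w_*(\lambda)-w_*\|^2\le\Delta(\lambda). \tag{6}$$

For the sample solutions, put $w_0=0$ and $\Gamma_m=\|w_*\|^2-\|w_m\|^2$. Since $w_m$ is the projection of the origin on a convex set, every feasible $w$ satisfies $\|w\|^2\ge\|w_m\|^2+\|w-w_m\|^2$. Applying this to $w_{m+1}$ and to $w_*$, we obtain

$$\|w_{m+1}\|^2\ge\|w_m\|^2+(1-w_m^Tz^{m+1})_+^2,\qquad \|w_m-w_*\|^2\le\Gamma_m. \tag{7}$$

The second inequality shows that $\Gamma_m<1$ implies $\mathrm{err}(w_m)=0$. The first shows that each mistake on a new example lowers $\Gamma$ by at least one. Therefore

$$\sum_{j\ge m}E\,\mathrm{err}(w_j)\le E\big[\Gamma_m1\{\Gamma_m\ge1\}\big]. \tag{8}$$

### 3.2 Accuracy of the hyperplane without regularization

We now bound the tail of $\Gamma_n$. The parameter $\lambda$ enters only the analysis. Fix $\lambda,t>0$ and $0<\epsilon<1/2$, and define

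$$U_m=\|w_*(\lambda)\|^2-\|w_m\|^2=\Gamma_m-\Delta(\lambda),\qquad\theta=k\sqrt t/\epsilon^2 .$$

Let $\Phi_m=e^{-\theta/U_m}$ if $U_m\ge t$, and $\Phi_m=0$ otherwise. By (7), $\Phi_m$ is nonincreasing.

Condition on the first $m$ examples, and suppose that $U=U_m\ge t$. Put

$$r=\|w_*(\lambda)-w_m\|,\qquad s(z)=\big((w_*(\lambda)-w_m)^Tz\big)_+\le r .$$

From (4),

$$E_D\,as\ge\lambda(w_*(\lambda)-w_m)^Tw_*(\lambda)=\lambda(U+r^2)/2. \tag{9}$$

If the next example $z$ has $a(z)>0$, then $w_*(\lambda)^Tz\le1$, and (7) gives $U_{m+1}\le U-s(z)^2$. In that case either $\Phi_{m+1}=0$ or $1/U_{m+1}\ge1/U+s^2/U^2$. With $\tau=\theta s^2/U^2$, both alternatives give $\Phi_{m+1}\le\Phi_m/(1+\tau)$. Since $a\le1$,

$$E[\Phi_{m+1}\mid z^1,\dots,z^m]\le\Phi_m\Big(1-E_D\,\frac{a\tau}{1+\tau}\Big). \tag{10}$$

To estimate the last expectation, note that $\tau/(1+\tau)\ge\min\{1-\epsilon,\epsilon\tau\}$. Set $A=2(1-\epsilon)\sqrt t/(U+r^2)$. Because $U+r^2\ge2r\sqrt t$, we have $As\le1-\epsilon$. Completing a square gives

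$$\epsilon\tau\ge As-\frac{A^2U^2}{4\epsilon\theta}\ge As-\frac{t}{\epsilon\theta}.$$

Thus $\tau/(1+\tau)\ge As-t/(\epsilon\theta)$, and (5) and (9) yield

$$E_D\,\frac{a\tau}{1+\tau}\ge(1-\epsilon)\lambda\sqrt t-\frac{\lambda kt}{\epsilon\theta}=(1-2\epsilon)\lambda\sqrt t .$$

We iterate (10), starting from $\Phi_0\le1$. On the event $U_n\ge t$ we have $\Phi_n\ge e^{-\theta/t}$, so Markov's inequality proves the following.

**Theorem 3.1** *Assume $\|x\|\le1$ and $\|w_*\|^2\le k$. For all $\lambda,t>0$, $0<\epsilon<1/2$ and $n\ge1$,*

$$P\big(\Gamma_n\ge\Delta(\lambda)+t\big)\le\exp\Big(\frac{k}{\epsilon^2\sqrt t}\Big)\big(1-(1-2\epsilon)\lambda\sqrt t\big)_+^n .$$

Take $t=1-\Delta(\lambda)$ whenever this is positive. Let $n\to\infty$, and then $\epsilon\to0$. Since $\Delta(\lambda)\to0$ as $\lambda\to0$ [19, Section 3.1], we obtain exponential convergence of (1) itself.

**Corollary 3.1** *Every distribution as in Theorem 3.1 satisfies*

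$$\limsup_nP(\mathrm{err}(w_n)>0)^{1/n}\le1-\sup_{\lambda>0}\lambda\sqrt{(1-\Delta(\lambda))_+}<1 .$$

*Moreover, $\limsup_n\sup_{D\in\mathcal D(k,\varphi)}P(\mathrm{err}(w_n)>0)^{1/n}\le1-\rho$.*

The uniform statement follows in the same way, with $t=1-\varphi(\lambda)$.

For smaller samples we take $\epsilon=1/4$, which gives

$$P\big(\Gamma_m\ge\Delta(\lambda)+t\big)\le\exp\big(16k/\sqrt t-m\lambda\sqrt t/2\big). \tag{11}$$

For $t\ge64k/(m\lambda)$, the right side is at most $e^{-m\lambda\sqrt t/4}$. Integration gives

$$E\Gamma_m\le\Delta(\lambda)+\frac{64k}{m\lambda}+\frac{32}{(m\lambda)^2}.$$

We have $k\ge1$, and $\Gamma_m\le k$ handles the case $m\lambda<1$. So $E\Gamma_m\le\Delta(\lambda)+96k/(m\lambda)$ in all cases.

Define $\hat w_n=w_j$, where $j$ is uniform on $\{\lceil n/2\rceil,\dots,n\}$. There are at least $n/2$ choices of $j$. Apply (8) with $m=\lceil n/2\rceil$, using either the bound on $E\Gamma_m$ or (11) with $t=1/4$. In the latter case we also use $\Gamma_m\le k$ and $2k\le e^k$.

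**Corollary 3.2** *Under the assumptions of Theorem 3.1,*

$$E\,\mathrm{err}(\hat w_n)\le\frac2n\min\Big\{k,\ \inf_{\lambda>0}\Big[\Delta(\lambda)+\frac{192k}{n\lambda}\Big]\Big\}.$$

*If $\Delta(\lambda)\le3/4$, then also $E\,\mathrm{err}(\hat w_n)\le n^{-1}\exp(33k-n\lambda/8)$.*

Only (7) was used about the sequence $w_m$. The same results therefore hold for the one-pass relaxation of [12], in which $w_{m+1}$ has least norm subject to $w_m^T(w-w_m)\ge0$ and $w^Tz^{m+1}\ge1$. Indeed, $w_*$ satisfies these constraints by induction, and (7) follows as before.

### 3.3 Other measures of robustness

Zhang works with the distance $\|w_*(\lambda)-w_*\|$ and with the margin of $w_*(\lambda)$. By (6), these impose weaker conditions than $\Delta$. They give the same polynomial rates if the learner is told $\lambda$.

Let $\tilde w$ solve the sample version of (2) on the first $m=\lceil n/2\rceil$ examples. Inequality (9) of [19] states that

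$$\|\tilde w-w_*(\lambda)\|\le\frac2\lambda\Big\|\frac1m\sum_{i\le m}a(z^i)z^i-E_D\,a(z)z\Big\| .$$

With (5), this gives $E\|\tilde w-w_*(\lambda)\|^2\le8k/(n\lambda)$.

Starting at $\tilde w$, run the perceptron with step $\gamma$ on the remaining examples, and output a uniformly chosen iterate. If $u^Tz\ge\gamma$ almost surely, each update lowers the squared distance to $u$ by at least $\gamma^2$. The expected error is therefore at most $2E\|\tilde w-u\|^2/(\gamma^2n)$. We may take $u=w_*$ and $\gamma=1$, or $u=w_*(\lambda)$.

**Corollary 3.3** *Under the assumptions of Theorem 3.1, for each given $\lambda$ there is a learner with expected error at most*

$$\frac4n\Big[\|w_*(\lambda)-w_*\|^2+\frac{8k}{n\lambda}\Big].$$

*If $w_*(\lambda)^Tz\ge\gamma$ almost surely for a given $\gamma>0$, there is a learner with expected error at most $16k/(\gamma^2\lambda n^2)$.*

## 4 Examples and matching lower bounds

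### 4.1 One outlier

The exponent is settled by a variant of Zhang's two-point example.

**Example 4.1** Let $e_0,e_1$ be orthonormal and let $0<p\le1/2$. With probability $1-p$ we observe $(e_0,+1)$. With probability $p$ we observe $(e_1,\sigma)$, where $\sigma$ is a fixed unknown sign. Then $w_*=e_0+\sigma e_1$. For $\lambda\le1/2$,

$$w_*(\lambda)=e_0+\sigma\min\{1,p/\lambda\}e_1,\qquad\Delta(\lambda)=(1-p^2/\lambda^2)_+ .$$

Both distributions belong to $\mathcal D(k,\varphi)$ exactly when $p\ge\rho$. A learner that has not seen $e_1$ must guess $\sigma$. Hence $R_n\ge\frac12p(1-p)^n$ for every such $p$. $\square$

### 4.2 Outliers whose labels are hidden in the remaining data

A pair of distributions cannot explain the $1/n^2$ phase. Suppose that $D$ and $D'$ both reach their optimal hyperplanes $w,w'$ at parameter $\lambda$. Strong convexity gives

$$\lambda\|w-w'\|^2\le E_D(1-w'^Tz)_++E_{D'}(1-w^Tz)_+ .$$

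Each hinge loss is at most $\|w-w'\|$. If the distributions give opposite labels to some input, then $\|w-w'\|\ge2$, so one of them assigns mass at least $\lambda$ to a set that the other avoids. About $1/\lambda$ examples thus distinguish any conflicting pair.

To require $k/\lambda$ examples, we let the label of an outlier depend on a secret that is shared among many rare points. We first build a quadratic program whose solution reveals the secret. We then convert it into a classification problem.

**The secret.** Put $q_j=2^{j+3}$ for $j\ge1$, and define

$$B_j=q_1\cdots q_j,\qquad\omega_j=2^{-j}\sqrt{B_j}=2^{j(j+3)/4},\qquad\delta_j=\sum_{i=1}^j\frac2{q_i}\le\frac14,$$

with $B_0=\omega_0=1$ and $\delta_0=0$. Write $[q]=\{0,\dots,q-1\}$.

For each $j\ge1$, identify $[q_j]$ with the field of $q_j$ elements. Choose an injection $\tau\mapsto(\tau',\tau'')$ from $[q_{j+1}]$ into $[q_j]^2$. For $\tau\in[q_{j+1}]$ and $r\in[q_j]$, let $W_j(\tau,r)$ be the word with letters

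$$W_j(\tau,r)_i=r+\tau'i+\tau''i^2,\qquad i\in[q_j].$$

Words with distinct pairs $(\tau,r)$ agree in at most two positions. If $r$ is uniform, each single letter is uniform, whatever $\tau$ is.

Given a real number $B^*\ge1$, choose $J\ge0$ with $B_J\le B^*<B_{J+1}$. Form a forest of $\lfloor B^*/B_J\rfloor\le q_{J+1}$ trees. The roots are at level $J$, the leaves are at level $0$, and each node at level $j\ge1$ has $q_j$ children. The number $B$ of leaves lies between $B^*/2$ and $B^*$.

Each node $\nu$ at level $j$ receives a symbol $\sigma_\nu\in[q_{j+1}]$. All roots receive the same secret $\sigma\in\{0,1\}$. Each internal node draws an independent uniform $r_\nu$ and gives its children the letters of $W_j(\sigma_\nu,r_\nu)$.

**The quadratic program.** The vector $u$ has one coordinate $v$. It also has a coordinate $\omega_jp_{\nu,\tau}$ for every node $\nu$ at level $j$ and every $\tau\in[q_{j+1}]$. Let $s=B^{-1/2}$, and write $\nu i$ for the $i$-th child of $\nu$. We minimize $\frac12\|u\|^2$ subject to

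$$p_{\nu,\sigma_\nu}+sv/8\ge s\qquad\text{for each leaf }\nu, \tag{12}$$

$$p_{\nu,\tau}-\frac1{q_j}\sum_ip_{\nu i,\,W_j(\tau,r)_i}\ge-\frac{2s}{q_j}\qquad\text{for each }\nu\text{ at level }j\ge1\text{ and all }\tau,r, \tag{13}$$

$$-p_{\nu,0}\ge0\qquad\text{for each root }\nu. \tag{14}$$

Only (12) depends on the symbols. Call the constraints (12), and the constraints (13) with $(\tau,r)=(\sigma_\nu,r_\nu)$, the *true* constraints.

For $\xi\in[\delta_J,1]$, consider the vector with

$$v=8(1-\xi),\qquad p_{\nu,\sigma_\nu}=s(\xi-\delta_j)\ \text{ at level }j,$$

and all other coordinates zero. It makes every true constraint tight. It satisfies the other constraints (13), because at most two terms of the sum are nonzero and each lies in $[0,s]$. Its squared norm is at most $64+\sum_j4^{-j}\le66$.

To choose $\xi$, define

$$L_0=64(1-\xi),\qquad L_{j+1}=L_j-4^{-j}(\xi-\delta_j)\quad(0\le j\le J).$$

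The number $L_{J+1}$ is positive at $\xi=\delta_J$ and negative at $\xi=1$.

- If $\sigma=0$, take $\xi=\delta_J$. Then (14) is tight and $v\ge6$.
- If $\sigma=1$, take $\xi$ with $L_{J+1}=0$. Then (14) holds because $p_{\nu,0}=0$, and $v=L_0/8\le1/6$.

In both cases $64\ge L_0\ge\dots\ge L_{J+1}\ge0$. Give each true constraint at level $j$ the multiplier $sB_jL_j$. Give each constraint (14) the multiplier $sB_JL_{J+1}$, and give the others zero. The stationarity conditions for $v$ and $p_{\nu,\sigma_\nu}$ read

$$v=B\cdot sL_0\cdot\frac s8,\qquad\omega_j^2\,s(\xi-\delta_j)=sB_j(L_j-L_{j+1}),$$

and they hold by construction. The remaining coordinates are zero and occur in no constraint with a positive multiplier. We have therefore found the solution $u$ and its multipliers.

Now multiply each constraint attached to a node at level $j$ by $\omega_j/2$, and write the result as $h_c^Tu\ge b_c$. Since $\omega_j^2/\omega_{j-1}^2=q_j/4$ and $\omega_j\le\sqrt B$, we have

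$$\|h_c\|^2\le1/2,\qquad|b_c|\le1 .$$

The rescaled multipliers $\alpha_c$ vanish on constraints that are not tight, and they satisfy

$$u=\sum_c\alpha_ch_c,\qquad0\le\alpha_c\le f_c:=128\,sB_j/\omega_j .$$

The bounds $f_c$ do not depend on the symbols. There are $B/B_j$ nodes at level $j$. Summing over all constraints, including those that are not true, gives

$$\sum_cf_c\le128\sqrt B\Big(2+\sum_{j\ge1}\frac{q_jq_{j+1}}{\omega_j}\Big)=C_1\sqrt B, \tag{15}$$

where $C_1$ is a finite universal constant.

**The distribution.** Let $\lambda\le1/k$, and let $G$ be an integer with

$$1\le G\le c_0\min\{n,\ k,\ k/(n\lambda)\}, \tag{16}$$

where $c_0$ is a sufficiently small universal constant. Put $\kappa=k/4$ and $B^*=(k/(8C_1G))^2\ge1$. Take $G$ independent copies of the construction, called blocks, with uniformly random secrets. Place them on mutually orthogonal coordinates, all orthogonal to a unit vector $e_0$.

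The distribution has three kinds of examples.

1. Each constraint $c$ of each block gives the input $z_c=(1-b_c)e_0/\sqrt\kappa+h_c$, with label $+1$ and probability $\lambda f_c$.
2. Each block gives an outlier $x=(e_v-3e_0/\sqrt\kappa)/2$ with probability $1/(4n)$. Here $e_v$ is the unit vector of that block's coordinate $v$. The label is $+1$ if the block's secret is $0$, and $-1$ otherwise.
3. The remaining probability goes to the input $z_0=e_0/\sqrt\kappa$, with label $+1$.

By (15), the sum of all $f_c$ over all blocks is at most $\kappa/2$. For small $c_0$, every input has norm at most one, each of the first two kinds has total probability at most $1/8$, and $z_0$ has probability at least $3/4$.

Let $w$ be $\sqrt\kappa\,e_0$ plus the solutions $u$ of all blocks. Then $w^Tz_0=1$ and $w^Tz_c=1+h_c^Tu-b_c\ge1$. Each outlier is correctly classified with margin $|v-3|/2>1$. Furthermore,

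$$w=\alpha_0z_0+\sum_c\alpha_cz_c,\qquad\alpha_0=\kappa-\sum_c\alpha_c(1-b_c)\in[0,\kappa].$$

Only points of margin one have positive coefficients, so $w=w_*$. Each coefficient is at most the probability of its point divided by $\lambda$. Thus (4) holds at $w$ for every parameter $\lambda'\le\lambda$, and $w_*(\lambda')=w_*$ for all these parameters. Also $\|w_*\|^2\le\kappa+66G\le k$.

We next control all $\lambda'\le1/k$. If the $e_0$-coordinate of $w_*(\lambda')$ were less than $\sqrt\kappa$, we would have $a(z_0)=1$. Only the outliers can have a negative $e_0$-coordinate in $z=xy$. By (4), the $e_0$-coordinate of $w_*(\lambda')$ would then be at least

$$\frac1{\lambda'\sqrt\kappa}\Big(\frac34-\frac18\cdot\frac32\Big)>\sqrt\kappa,$$

a contradiction. Hence $\|w_*(\lambda')\|^2\ge\kappa$, and $\Delta(\lambda')\le66G$.

**What the sample reveals.** Index each example by the constraint, outlier or point $z_0$ that produced it, without recording any symbol. All probabilities are fixed, so the sequence of indices is independent of the symbols. We condition on this sequence.

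Call a leaf *exposed* if its constraint (12) occurs in the sample. Call an internal node exposed if at least two of its children are exposed.

If a node is not exposed, the joint law of the observed leaf symbols below it does not depend on its own symbol. This is clear for a leaf. For an internal node, the observations below different children are conditionally independent given the children's symbols. By induction, the unexposed children contribute laws that do not depend on their symbols. There is at most one exposed child, and its symbol is uniform. This proves the claim.

The probability of a leaf constraint is $128\lambda/\sqrt B$. By (16), we can choose $c_0$ so that

$$\pi:=128\,n\lambda/\sqrt B\le2^{-16}.$$

Any $m$ specified leaves are all exposed with probability at most $\pi^m$.

An exposed node at level $j$ is the root of a complete binary subtree with $2^j$ exposed leaves. The number $N_j$ of possible subtrees satisfies $N_0=1$ and $N_j\le(q_jN_{j-1})^2$. Therefore

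$$2^{-J}\log_2N_J\le\sum_{j\ge1}(j+3)2^{1-j}=10 .$$

The probability that some root of a given block is exposed is thus at most

$$q_{J+1}(2^{10}\pi)^{2^J}\le2^{J+4-6\cdot2^J}\le1/4 .$$

The block's outlier occurs in the sample with probability at most $1/4$. With probability at least $1/2$, neither event happens. The entire sample is then independent of that block's secret, and any learner mislabels the outlier with conditional probability $1/2$. Summing over the blocks proves the following.

**Theorem 4.1** *Let $\lambda\le1/k$, and let $G$ satisfy (16). There is a finite family of separable distributions on the unit ball, each with*

$$\|w_*\|^2\le k,\qquad w_*(\lambda')=w_*\ \text{ for }\lambda'\le\lambda,\qquad\Delta(\lambda')\le66G\ \text{ for }\lambda'\le1/k,$$

*such that every learner using $n$ examples has expected error at least $G/(16n)$ on some member.*

### 4.3 The minimax learning curve

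We can now match the bounds for an arbitrary $\varphi$. Let

$$g=\min\{n,k,\Psi(n)\},\qquad\lambda=\min\{1/k,\ 2k/(ng)\},\qquad G=\lfloor c_1g\rfloor,$$

where $c_1=\min\{c_0/2,1/132\}$. Since $k/(n\lambda)\ge g/2$, condition (16) holds once $g\ge1/c_1$.

If $\lambda=1/k$, the family in Theorem 4.1 has $\Delta=0$ throughout $(0,1/k]$. Otherwise, for every $\lambda'\in[\lambda,1/k]$,

$$\varphi(\lambda')\ge\varphi(\lambda)\ge\Psi(n)-\frac k{n\lambda}\ge\frac g2\ge66G .$$

In both cases the family lies in $\mathcal D(k,\varphi)$, so $R_n\ge G/(16n)$.

Corollary 3.2 and the trivial bound $R_n\le1$ supply the upper bounds for finite $n$. For the exponent, combine Corollary 3.1 with Example 4.1, taking $p=\rho$ if $\rho>0$ and $p=1/(2n)$ otherwise. This proves our main result.

**Theorem 4.2** *There are universal constants $c,C>0$ with the following property. Let $k\ge2$, let $\varphi:(0,1/k]\to[0,\infty]$ be nondecreasing, and let $R_n$ be the minimax expected error over $\mathcal D(k,\varphi)$. Define $\Psi$ and $\rho$ by (3), and put $g_n=\min\{n,k,\Psi(n)\}$.*

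*(a) For all $n$, $R_n\le Cg_n/n$. If $g_n\ge C$, then $R_n\ge cg_n/n$.*

*(b) If $\lambda\le1/k$, $\varphi(\lambda)\le3/4$ and $n\ge Ck/\lambda$, then $R_n\le e^{-cn\lambda}/n$.*

*(c) For all $n$, $R_n\ge\frac12\rho(1-\rho)^n$, and $\lim_nR_n^{1/n}=1-\rho$. If $\rho=0$, then $R_n\ge1/(8n)$.*

*The upper bounds in (a) and (b) are attained by $\hat w_n$, and the limit in (c) by $w_n$. Neither learner uses $k$ or $\varphi$.*

To obtain the table in Section 1, let $\varphi$ be zero on $(0,\lambda]$ and infinite beyond. Then $\Psi(n)=k/(n\lambda)$ and $\rho=\lambda$. The first three rows follow from (a). The last follows from (b) and (c), since $\frac12\lambda(1-\lambda)^n\ge e^{-2n\lambda}/n$ when $n\lambda\ge2$.

Slower convergence of the regularized solution gives every power between $1/n$ and $1/n^2$. For a fixed $b>0$ and large $k$, the choice $\varphi(\lambda)=k(k\lambda)^b$ yields

$$R_n\asymp(k/n)^{1+b/(1+b)}\quad\text{for }k\le n\le c_bk^{2+1/b},\qquad\rho\asymp k^{-1-1/b},$$

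with constants depending only on $b$.

Part (a) does not depend on our choice of $\Delta$ as the measure of robustness. Suppose the class is instead defined by $\|w_*(\lambda)-w_*\|^2\le\varphi(\lambda)$. By (6) it is larger, so the lower bound persists. Corollaries 3.2 and 3.3 give the same upper bound, now for a learner that chooses $\lambda$ from $k$ and $\varphi$. In the same way, for fixed $\gamma\in(0,1]$, the first three rows of the table hold under Zhang's condition $w_*(\lambda)^Tz\ge\gamma$, with constants depending on $\gamma$.

## 5 Conclusion

For bounded separable data, the margin and the robustness together determine the minimax learning curve in its polynomial range, and robustness alone determines its exponent. The extremal problems differ in the two regimes. A single outlier fixes the exponent. The time needed to reach the exponential regime is fixed by structure spread over many rare examples, and no learner can recover that structure faster than the hard margin method does, up to a constant factor.

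Some questions remain. When $\Psi(n)$ is of constant order, we have the bound $O(1/n)$ but have not determined the precise shape of the drop. In the polynomial range, our guarantee for (1) is an average over sample sizes between $n/2$ and $n$, rather than a bound at each size. The exact exponent is proved for $\Delta$ only, and not for the weaker measures of Section 3.3. Finally, the lower bound uses a dimension that grows with the parameters, so faster curves may be possible under restrictions on the dimension or the kernel.
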